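# The Complexity of Satisfiability for a Single Axiom in Sub-Boolean Fragments of ALC

Claude

*Autonomous unpublished manuscript*

**Abstract.** TBox satisfiability in the description logic ALC is known to remain EXPTIME-complete when the constants ⊤ and ⊥ are the only Boolean operators. A TBox, however, hides two further operators: it is a conjunction of implications. We ask what is left when these are taken away. We show that satisfiability of *one* inclusion between two strings of quantifiers ending in constants is still EXPTIME-complete. We also show that it is PSPACE-complete to decide whether *one* string of quantifiers ending in ⊥ can hold at every element of an interpretation. Both results use two roles and no concept names; with one role, these two problems are in P. For every finite set of Boolean operators, we then classify TBox satisfiability without the hidden conjunction, without the hidden implication, and without both. With both quantifiers and at least two roles, each case is trivial, PSPACE-complete or EXPTIME-complete.

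## 1 Introduction

Concept satisfiability in ALC is PSPACE-complete [14], and satisfiability of general TBoxes is EXPTIME-complete [13, 15]. Much of the language can be removed without making these problems tractable. Without a TBox, satisfiability remains PSPACE-hard in the absence of concept names [4, 6], and coNP-hard if the only Boolean operators are conjunction and the constants [5]. Hemaspaandra, Schnoor and Schnoor [7] classified it for all sets of Boolean operators by means of Post's lattice [12].

Meier and Schneider [10] began the corresponding classification for TBoxes. They found that the two constants alone make TBox satisfiability PSPACE-hard, and later raised this bound to EXPTIME-completeness [11]. Subsumption is treated in [9], and [1] is a recent survey of the area. As one reason why hardness starts so low in the lattice, both [10] and [11] point out that a set of axioms supplies some conjunction and implication of its own. Their reductions rely on this supply: the numbers of axioms, concept names and roles all grow with the input.

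This paper asks how much of the hardness is due to these hidden operators. We remove the hidden conjunction by allowing only one axiom, and the hidden implication by allowing only axioms $\top\sqsubseteq C$. If both are removed, together with all concept names and all operators other than constants, the only instances of interest are

$$\top\sqsubseteq Q_1R_1.\,Q_2R_2.\cdots Q_nR_n.\bot,\qquad Q_i\in\{\exists,\forall\}.$$

Such an instance is just a word. To our knowledge, its complexity has not been studied. We prove that, with two roles and no concept names, satisfiability is

- PSPACE-complete for one axiom of the form above,
- EXPTIME-complete for one axiom whose left-hand side is a string of quantifiers ending in $\top$ and whose right-hand side is as above.

Thus the EXPTIME bound of [11] for the two constants needs no conjunction, even a hidden one, and only one implication. The PSPACE bound of [10] survives the removal of that implication as well. From these results and a variant for exclusive or, we classify the three restricted forms of TBox satisfiability for all finite sets of Boolean operators.

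Our starting point is an idea of Donini et al. [5]: along a tableau branch, strings of quantifiers interact like the sets of an exact cover. Their reduction uses a conjunction of many different strings. We have only one or two strings, so the computation has to be carried out by shifted copies of them, which start at different elements of a model.

## 2 Preliminaries

**Description Logic.** Let $B$ be a finite set of Boolean operators. As in [10], *$B$-concepts* are given by

$$C ::= A \mid o(C,\dots,C)\mid \exists r.C\mid \forall r.C,$$

where $A$ is a concept name, $r$ a role and $o\in B$. The semantics is standard: an element satisfies $\exists r.C$ (resp. $\forall r.C$) if some (resp. every) $r$-successor satisfies $C$. A *TBox* is a finite set of axioms $C\sqsubseteq D$. It is *satisfiable* if some interpretation $\mathcal I$ with nonempty domain has $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all its axioms. We consider the following problems.

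- **TSAT$(B)$:** Is a given TBox of $B$-concepts satisfiable?
- **TSAT$_1(B)$:** The same question for TBoxes with one axiom.
- **GSAT$(B)$** (global satisfiability): Given $B$-concepts $C_1,\dots,C_k$, is $\{\top\sqsubseteq C_1,\dots,\top\sqsubseteq C_k\}$ satisfiable?
- **GSAT$_1(B)$:** The same question for $k=1$.

In the last two problems, the left-hand side $\top$ need not be a $B$-concept. Concept satisfiability without a TBox is denoted by CSAT$(B)$.

Fix two roles $R,S$. A *chain* is a concept $Q_1R_1.\cdots Q_nR_n.X$ with $Q_i\in\{\exists,\forall\}$, $R_i\in\{R,S\}$ and $X\in\{\top,\bot\}$. We speak of a $\top$-chain or a $\bot$-chain accordingly. The *dual* $\overline C$ of a chain $C$ is obtained by exchanging $\exists$ with $\forall$ and $\top$ with $\bot$. It is equivalent to $\neg C$.

**Complexity Theory.** Hardness refers to logspace many-one reductions. We use that PSPACE equals NPSPACE and is closed under complement. A satisfiability problem is *trivial* if all its instances are satisfiable.

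**Boolean operators.** The *clone* $[B]$ is the set of functions obtained from $B$ and the projections by composition. We refer to the following clones, where $\oplus$ is exclusive or.

| Clone | Description or base |
|---|---|
| $\mathsf R_0$; $\mathsf R_1$ | functions with $f(\bot,\dots,\bot)=\bot$; with $f(\top,\dots,\top)=\top$ |
| $\mathsf D$ | self-dual functions, i.e., $f(\neg x_1,\dots,\neg x_n)=\neg f(x_1,\dots,x_n)$ |
| $\mathsf S_{11}$ | $\{x\wedge(y\vee z),\bot\}$ |
| $\mathsf V_0$ | $\{\vee,\bot\}$ |
| $\mathsf L_0$; $\mathsf L_3$ | $\{\oplus\}$; $\{x\oplus y\oplus z\oplus\top\}$ |
| $\mathsf E_0$; $\mathsf E$ | $\{\wedge,\bot\}$; $\{\wedge,\bot,\top\}$ |
| $\mathsf N_2$; $\mathsf N$ | $\{\neg\}$; $\{\neg,\bot\}$ |
| $\mathsf I_0$; $\mathsf I$ | $\{\bot\}$; $\{\bot,\top\}$ |

Two facts can be read off Post's lattice [2, 12].

- **(P1)** A clone contained in none of $\mathsf R_0,\mathsf R_1,\mathsf D$ contains $\mathsf I$.
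- **(P2)** A clone not contained in $\mathsf R_1$ is one of the self-dual clones $\mathsf N_2,\mathsf L_3,\mathsf D$, or is one of $\mathsf I_0,\mathsf I,\mathsf E_0,\mathsf E,\mathsf N$, or contains one of $\mathsf V_0,\mathsf L_0,\mathsf S_{11}$.

**Auxiliary results.** Our chains are assembled from four blocks, which we treat as letters:

$$\mathtt f=\exists R.\exists S.\qquad \mathtt n=\forall R.\forall S.\qquad \mathtt o=\forall R.\exists S.\qquad \mathtt d=\exists R.\forall S.$$

They stand for *full*, *neutral*, *offer* and *demand*. A word $w$ over these letters gives the chains $w\bot$ and $w\top$. Positions in words are counted from 0. Dualisation exchanges $\mathtt f$ with $\mathtt n$ and $\mathtt o$ with $\mathtt d$.

An *option* is a finite set of such chains with nonempty words, at least one of which starts with $\mathtt f$. For a finite nonempty set $\mathcal G$ of options, the *token game* is played by Builder and Spoiler on an initially empty board. Round $t=0,1,2,\dots$ proceeds as follows.

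1. Builder chooses an option. For each of its chains, a token carrying that chain is put on the board. These tokens are *born* at $t$.
2. A token born at $s$ has *age* $t-s$ and *shows* the letter at position $t-s$ of its word. Spoiler selects an *admissible* set of tokens. This means that the letters other than $\mathtt n$ shown by the selected tokens form one of the multisets $\emptyset$, $\{\mathtt f\}$, $\{\mathtt o\}$, $\{\mathtt o,\mathtt d\}$. The selected tokens *pass* the round, and all others are removed.
3. If a token carrying a $\bot$-chain has passed its last letter, Spoiler wins. If a token carrying a $\top$-chain has done so, it is removed.

Builder wins all infinite plays. In the case $\{\mathtt o,\mathtt d\}$, we say that the offering token *serves* the demanding one. A similar interplay of $\exists$ and $\forall$ is used in [11] to simulate conjunction. The *distance* of two tokens is the absolute difference of their birth times.

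**Lemma 1.** *The axiom $\top\sqsubseteq C_{\mathcal G}$, where $C_{\mathcal G}$ is the disjunction over all $G\in\mathcal G$ of the conjunction of the chains in $G$, is satisfiable iff Builder has a winning strategy in the token game.*

*Proof.* The *remainder* of a token is its chain without the letters that it has passed.

"⇒": Given a model, Builder maintains an element $x$ that satisfies the remainders of all tokens on the board. He chooses an option that holds at $x$. For every admissible selection, there is a path $x\,R\,y\,S\,x'$ such that $x'$ satisfies the new remainders:

- For $\emptyset$, take any such path. One exists because the option has a chain starting with $\mathtt f$.
- For $\{\mathtt f\}$, take the two witnesses of the token showing $\mathtt f$.
- For $\{\mathtt o\}$, take any $R$-successor $y$, and then the witness of the offer.
- For $\{\mathtt o,\mathtt d\}$, take the witness $y$ of the demand, and then the witness of the offer.

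Builder continues with $x'$. No element satisfies $\bot$, so he never loses.

"⇐": Fix a winning strategy. Create an element $x_p$ for each finite play $p$ that follows the strategy and ends with a move of Builder. For each token $c$ that shows $\mathtt f$ or $\mathtt d$ after $p$, give $x_p$ a new $R$-successor $y_{p,c}$. Let $X_{p,c}$ consist of $c$ and all tokens showing $\mathtt n$ or $\mathtt o$.

For each $e\in X_{p,c}$ showing $\mathtt f$ or $\mathtt o$, the token $e$ and the members of $X_{p,c}$ showing $\mathtt n$ or $\mathtt d$ form an admissible set. Let $p'$ extend $p$ by this selection and Builder's reply, and make $x_{p'}$ an $S$-successor of $y_{p,c}$. Finally, give every $y_{p,c}$ the same $R$-successors as $x_{p_0}$, where $p_0$ consists of Builder's first move.

We show, by induction on the length of the remainder, that $x_p$ satisfies the remainder $QR.Q'S.C$ of every token $b$ on the board after $p$. If $Q=\exists$, consider the successor $y_{p,c}$ with $c=b$; otherwise consider an arbitrary one. In both cases $b\in X_{p,c}$. If $Q'=\exists$, consider the $S$-successor $x_{p'}$ given by $e=b$; otherwise consider an arbitrary one. In both cases $b$ is selected. Since the strategy is winning, $C\neq\bot$. Hence $C=\top$, or $x_{p'}$ satisfies $C$ by induction.

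In particular, every $x_p$ satisfies $C_{\mathcal G}$. The truth of $C_{\mathcal G}$ at an element depends only on its set of $R$-successors, so every $y_{p,c}$ satisfies it too. ∎

For example, $\top\sqsubseteq\mathtt{fnod}\bot$ is unsatisfiable, because the token born at 1 can serve the token born at 0. In contrast, $\top\sqsubseteq\mathtt{fod}\bot$ is satisfiable: a token and its only possible server would show $\mathtt o$ and $\mathtt f$ in the same round.

## 3 Known Results for CSAT and TSAT

We will compare our results with the following two classifications.

**Theorem 2 ([7]; [10, 11]).** *Let $B$ be a finite set of Boolean operators.*

1. *CSAT$(B)$ is PSPACE-complete if $\mathsf S_{11}\subseteq[B]$, coNP-complete if $[B]\in\{\mathsf E_0,\mathsf E\}$, and in P otherwise.*
2. *TSAT$(B)$ is EXPTIME-complete if $\mathsf I\subseteq[B]$ or $\mathsf N_2\subseteq[B]$, and trivial otherwise.*

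Our three restricted problems are special cases of TSAT$(B\cup\{\top\})$, so they are in EXPTIME by Part (2). Apart from this, our proofs use Theorem 2 only for the EXPTIME-hardness of TBox satisfiability in full ALC.

## 4 Complexity Results for TSAT₁, GSAT₁, GSAT

**Main results.** We first state the results for chains and then extend them to all sets of operators.

**Theorem 3.**

1. *Given a $\bot$-chain $C$, it is PSPACE-complete to decide whether $\top\sqsubseteq C$ is satisfiable.*
2. *Given $\bot$-chains $C_0,C_1$, it is EXPTIME-complete to decide whether $\overline{C_0}\sqsubseteq C_1$, or equivalently $\top\sqsubseteq C_0\sqcup C_1$, is satisfiable.*
3. *The same holds for the equation $\overline{C_0}\equiv C_1$, or equivalently for $\top\sqsubseteq C_0\oplus C_1$.*
4. *If only one of the roles $R,S$ occurs, these problems are in P.*

*Proof.* Part (1) follows from Lemmas 9 and 11, Parts (2) and (3) from Theorem 2 and Lemma 13, and Part (4) from Lemma 8. The lemmas are proven below. ∎

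The base independence lemma of [10] is not available here, because it introduces new axioms. We do not need it, since the axioms in Theorem 3 contain a bounded number of operator occurrences. Replacing each by a fixed $B$-formula, with a concept name for any dummy variable, increases the size by a constant factor only.

**Corollary 4.** *TSAT$_1(B)$ is EXPTIME-complete if $\mathsf I\subseteq[B]$, and trivial otherwise.*

*Proof.* Combine Theorem 3(2), (P1) and Lemma 7. ∎

**Corollary 5.** *GSAT$_1(B)$ is*

1. *trivial if $[B]\subseteq\mathsf R_1$ or $[B]\subseteq\mathsf D$,*
2. *PSPACE-complete if $[B]\in\{\mathsf I_0,\mathsf I,\mathsf E_0,\mathsf E,\mathsf N\}$,*
3. *EXPTIME-complete otherwise.*

*Proof.* Part (1) follows from Lemma 7, and Part (2) from Theorem 3(1) and Lemma 9. By (P2), each remaining clone contains $\mathsf V_0$, $\mathsf L_0$ or $\mathsf S_{11}$, and hence $\bot$. Apply Theorem 3(2) and (3), using $C_0\sqcup C_1$, $C_0\oplus C_1$ or $A\sqcap(C_0\sqcup C_1)$, respectively, where $A$ is a concept name. ∎

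**Corollary 6.** *GSAT$(B)$ is*

1. *trivial if $[B]\subseteq\mathsf R_1$,*
2. *PSPACE-complete if $[B]\in\{\mathsf I_0,\mathsf I,\mathsf E_0,\mathsf E,\mathsf N_2,\mathsf N\}$,*
3. *EXPTIME-complete otherwise.*

*These lower bounds, and those for TSAT$(B)$ in Theorem 2(2), hold for TBoxes with at most two axioms.*

*Proof.* Lemmas 7 and 9 and Theorem 2 give the upper bounds. By (P2) and Corollaries 4 and 5, only the lower bounds for $\mathsf N_2$, $\mathsf L_3$ and $\mathsf D$ remain. Adding $\bot$ turns $\mathsf N_2$ into $\mathsf N$, and the other two into clones containing $\mathsf L_0$ and $\mathsf I$. Take the hard single axioms for $B\cup\{\bot\}$ and replace $\bot$ by a fresh concept name $A$. Then add $\top\sqsubseteq\neg A$ for GSAT, or $A\sqsubseteq\neg A$ for TSAT. ∎

Corollaries 4–6 show that the hidden conjunction changes the classification for exactly three clones, namely $\mathsf N_2$, $\mathsf L_3$ and $\mathsf D$. There, one axiom is trivial and two axioms have the full complexity.

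Corollary 5 reverses the order of conjunction and disjunction in Theorem 2(1). When a concept has to hold everywhere rather than somewhere, $\mathsf E_0$ moves from coNP to PSPACE, while $\mathsf V_0$ and $\mathsf L_0$ move from P to EXPTIME.

Theorem 3 also has a modal reading. A variable-free formula is globally satisfiable iff the normal modal logic that it axiomatises is consistent. Hence consistency is PSPACE-complete for the bimodal logics axiomatised by one string of boxes and diamonds followed by $\bot$.

### Proofs of the main results

**Lemma 7.** *A TBox of $B$-concepts is satisfiable if $[B]\subseteq\mathsf R_0$ or $[B]\subseteq\mathsf R_1$, and GSAT$(B)$ is trivial in the latter case. If $[B]\subseteq\mathsf D$, then every single axiom whose right-hand side is a $B$-concept is satisfiable.*

*Proof.* As in [10], take one element with a loop for each role, and make all concept names true or all false. Quantifiers act as the identity in these two interpretations. If $[B]\subseteq\mathsf R_1$, all $B$-concepts are true in the first. If $[B]\subseteq\mathsf R_0$, all are false in the second. If $[B]\subseteq\mathsf D$, each $B$-concept is true in one of the two. ∎

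The next lemma is the variable-free case of Makinson's theorem [8].

**Lemma 8.** *A satisfiable TBox with one role and no concept names has a one-element model.*

*Proof.* If some element of a model has no successor, it satisfies the same concepts as a single element without a loop. Otherwise, by induction on concepts, all elements satisfy the same concepts as a single element with a loop. ∎

**Lemma 9.** *If $[B]\subseteq\mathsf E$ or $[B]\subseteq\mathsf N$, then GSAT$(B)$ is in PSPACE.*

*Proof.* This is the usual tableau argument. Each operator is a constant, a conjunction of some of its arguments, or the negation of one argument. We can therefore rewrite the input concepts using only $\top,\bot,\sqcap,\exists,\forall$ and possibly negated concept names.

For a set $X$ of subconcepts, let $\mathrm{cl}(X)$ be the least set that contains $X$ and the input concepts and is closed under taking conjuncts. For each $\exists r.C\in X$, draw an $r$-edge from $X$ to $\mathrm{cl}(\{C\}\cup\{D\mid\forall r.D\in X\})$.

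In a model, each set reachable from $\mathrm{cl}(\emptyset)$ is satisfied by some element, so it contains neither $\bot$ nor a pair $A,\neg A$. Conversely, suppose that no reachable set contains such a clash. Take the reachable sets as the domain, and make $A$ true at $X$ iff $A\in X$. By induction on concepts, each set satisfies its members, so this is a model. A path to a clash can be guessed in polynomial space. ∎

For the PSPACE lower bound, we use the following problem ROWS. An instance consists of disjoint finite sets $U_1,\dots,U_n$ with $n\ge3$ and union $U$, an irreflexive relation $H\subseteq U\times U$, a set $U_{\rm fin}\subseteq U$, and a row $u^0$. A *row* is an element of $U_1\times\dots\times U_n$, and it is *final* if all its entries are in $U_{\rm fin}$. We write $u\to v$ if $(u_k,v_i)\in H$ for all $k,i$. The question is whether a final row is reachable from $u^0$.

**Lemma 10.** *ROWS is PSPACE-hard.*

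*Proof.* Take a deterministic polynomial-space machine with a unique accepting configuration. Write its configurations as cyclic words of length $n$ over a fixed alphabet $\Sigma$, so that the next content of a cell is a fixed function $\rho$ of the contents of that cell and its two neighbours. Halting configurations are left unchanged.

Let $U_i$ consist of all $(i,a_{-1},a_0,a_1,a,b)\in\{i\}\times\Sigma^4\times\{0,1\}$. We call $a$ the content and $b$ the parity. For $q=(i,a_{-1},a_0,a_1,a,b)$, put $(p,q)\in H$ iff

- the parities of $p$ and $q$ differ,
- $a=\rho(a_{-1},a_0,a_1)$, and
- if $p\in U_{i+j}$ with $j\in\{-1,0,1\}$ and indices modulo $n$, then $p$ has content $a_j$.

Every row of constant parity has a successor. Each successor again has constant parity, and its contents form the next configuration. Let $u^0$ be a row of parity 0 holding the initial configuration. Let $U_{\rm fin}$ contain the elements whose content agrees with the accepting configuration in their cell. ∎

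**Lemma 11.** *Satisfiability of $\top\sqsubseteq C$ for $\bot$-chains $C$ is PSPACE-hard.*

*Proof.* Given an instance of ROWS, we construct a word $w$ such that Spoiler can win the token game with the single option $\{w\bot\}$ iff a final row is reachable. By Lemmas 1 and 10, this suffices.

A row will be represented by $n$ tokens whose birth times encode its entries. The winning token must be served by tokens representing $u^0$. These must have been served by older tokens representing a successor row, and so on until a final row is reached. Pairs of letters $\mathtt f$ exclude unwanted distances between tokens.

*The encoding.* Let $U=\{1,\dots,m\}$, $\mu=4m^3$ and $g(p)=p+\mu p^2+\mu^2p^3$. A sum of three values of $g$ determines the first three power sums of the arguments. By Newton's identities,

$$g(p_1)+g(p_2)+g(p_3)\ \text{ determines the multiset }\{p_1,p_2,p_3\}.\tag{1}$$

The same follows for sums of one or two values. This is a standard way of obtaining a Sidon set of order three; denser ones are given in [3]. Put $W=g(m)+1$ and define three subsets of the interval $(-W,W)$:

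$$\begin{aligned}
\Delta&=\{g(p)-g(q)\mid p,q\in U_i\text{ for some }i\},\\
\Gamma&=\{g(p)-g(q)\mid (p,q)\in H\},\\
\Gamma_{\rm fin}&=\{g(p)-g(q)\mid p,q\in U_{\rm fin}\}.
\end{aligned}$$

Let $(c_1,x_1),\dots,(c_r,x_r)$ list all integer pairs $(c,x)$ with $|x|<2W$ such that

$$c\in\{2,12,33\},\qquad\text{or}\quad c=1\text{ and }x\notin\Gamma_{\rm fin},\qquad\text{or}\quad c=20\text{ and }x\notin\Gamma.$$

Put $L=10W(r+1)$, and call the numbers $c_jL+x_j$ *forbidden*.

*The word.* The word $w$ has length $36L$. Its letters other than $\mathtt n$ are as follows.

| Letter | Positions | Name |
|---|---|---|
| $\mathtt f$ | $0$ | birth |
| $\mathtt o$ | $2L$ | early offer |
| $\mathtt d$ | $3L$ | first demand |
| $\mathtt o$ | $5L$ | anchor offer |
| $\mathtt o$ | $23L+\delta$ for $\delta\in\Delta$ | step offers |
| $\mathtt d$ | $35L+g(u^0_i)$ for $1\le i\le n$ | last demands |
| $\mathtt f$ | $10Wj$ and $10Wj+c_jL+x_j$ for $1\le j\le r$ | $j$-th guard |

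Modulo $L$, the positions in the first six lines lie in $(-W,W)$, and those of the $j$-th guard lie in $10Wj+(-2W,2W)$. Hence all listed positions are distinct. All numbers are polynomially bounded, and $w$ can be computed in logarithmic space. The guards ensure the following.

> (∗) If two tokens born at $s<s'$ both pass round $s'+L$, then their distance is not forbidden.

Indeed, if $s'-s=c_jL+x_j$, then both tokens show $\mathtt f$ in round $s'+10Wj<s'+L$.

**Claim 1.** *If Spoiler wins a play, then a final row is reachable.*

*Proof of Claim.* Call a row $u$ *present at $\tau$* if, for each $i$, the token born at $\tau+g(u_i)$ passes its first demand.

Let the winning token be born at $s$. Its $i$-th last demand is served by an early, anchor or step offer. The server is then younger by

$$33L+g(u_i^0),\qquad 30L+g(u_i^0),\qquad\text{or}\qquad 12L+g(u_i^0)-\delta\quad(\delta\in\Delta),$$

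respectively. By (∗), only the second case is possible. The anchor offer comes after the first demand, so $u^0$ is present at $s+30L$.

Now let $u$ be present at $\tau$. We show that $u$ is final, or some $v$ with $u\to v$ is present at $\tau-20L$. Since birth times are nonnegative, this proves the claim.

Let $a_i$ be the token born at $\tau+g(u_i)$, and let $b_i$ serve its first demand. All these tokens are born before $\tau+2L$ and pass round $\tau+3L$, so (∗) applies to any two of them. In particular, no $b_i$ uses its anchor offer, since its distance from $a_i$ would be $2L$.

Suppose that some $b_i$ uses its early offer. Then it is born at $\tau+L+g(u_i)$. For each $k\ne i$, applying (∗) to $a_k$ and $b_i$ gives $g(u_i)-g(u_k)=g(p)-g(q)$ with $p,q\in U_{\rm fin}$. As $u_i\neq u_k$, (1) yields $u_i=p$ and $u_k=q$. Thus $u$ is final.

Otherwise every $b_i$ uses a step offer. Fix $i$. Then $b_i$ is born at $\tau-20L+x$, where $x=g(u_i)-\delta$ for some $\delta\in\Delta$. For each $k$, its distance from $a_k$ is $20L+g(u_k)-x$, and $|g(u_k)-x|<2W$. By (∗), there are pairs $(p_k,q_k)\in H$ with

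$$g(u_k)-x=g(p_k)-g(q_k)\qquad(1\le k\le n).\tag{2}$$

For $k\in\{1,2\}$, eliminating $x$ and applying (1) gives the equality of multisets

$$\{u_k,q_k,p_3\}=\{u_3,q_3,p_k\}.$$

So $u_k=p_k$ or $u_k=q_3$. As $u_1\ne u_2$, we have $u_k=p_k$ for some $k\in\{1,2\}$. By (2), it follows that $x=g(v_i)$ for some $v_i\in U$.

Now (1) and (2) give $\{u_k,q_k\}=\{v_i,p_k\}$ for every $k$. Since $H$ is irreflexive, $p_k\ne q_k$, and therefore $(u_k,v_i)=(p_k,q_k)\in H$. In particular, $u_i\ne v_i$. Together with $g(u_i)-g(v_i)=\delta\in\Delta$ and (1), this shows that $v_i\in U_i$.

Hence $v=(v_1,\dots,v_n)$ is a row with $u\to v$. It is present at $\tau-20L$ because the step offers come after the first demand. ◇

**Claim 2.** *If $u^0\to\dots\to u^h$ and $u^h$ is final, then Spoiler can win.*

*Proof of Claim.* For convenience we allow negative times; a common shift removes them. Spoiler keeps the following groups of tokens and discards all others at birth. A token with *base* $c$ and *offset* $y$ is born at $cL+y$.

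| Group | Base | Offsets | Ages at which it is selected |
|---|---|---|---|
| row $j$, for $0\le j\le h$ | $-20j$ | $g(u^j_1),\dots,g(u^j_n)$ | $<24L$ |
| helpers of row $h$ | $-20h+1$ | $g(u^h_1),\dots,g(u^h_n)$ | $\le 2L$ |
| main token | $-30$ | $0$ | all |
| its helper | $-29$ | $0$ | $\le 2L$ |

We must check that every selection is admissible. All offsets lie in $[0,W)$. Modulo $L$, letters of the $j$-th guard are therefore shown in rounds from $10Wj+(-2W,3W)$, and the remaining letters other than $\mathtt n$ in rounds from $(-W,2W)$. These $r+1$ sets are disjoint, so we can treat them separately.

Two tokens show letters of the same guard simultaneously only if their distance is forbidden. Any two bases differ by $0$ or $\pm1$ modulo 10, so never by 2, 12 or 33. They differ by 1 only for row $h$ and its helpers, and for the main token and its helper. The distance then lies in $L+\Gamma_{\rm fin}$. They differ by 20 only for rows $j$ and $j+1$, where the distance is $20L+g(u^j_k)-g(u^{j+1}_i)\in20L+\Gamma$. So no distance is forbidden.

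Each remaining letter other than $\mathtt n$ is shown in a round from $cL+(-W,2W)$, where $c$ is given by the following table.

| Group | birth | early offer | first demand | anchor offer | step offers | last demands |
|---|---|---|---|---|---|---|
| row $j$ | $-20j$ | $-20j+2$ | $-20j+3$ | $-20j+5$ | $-20j+23$ | |
| helpers of row $h$ | $-20h+1$ | $-20h+3$ | | | | |
| main token | $-30$ | $-28$ | $-27$ | $-25$ | $-7$ | $5$ |
| its helper | $-29$ | $-27$ | | | | |

Letters belonging to the same entry are shown in different rounds. This is immediate except for the step offers of a row $v$. If those of its $k$-th and $l$-th token coincide, then

$$g(v_k)+g(p)-g(q)=g(v_l)+g(p')-g(q')$$

for some $p,q\in U_i$ and $p',q'\in U_{i'}$. By (1), $\{v_k,p,q'\}=\{v_l,p',q\}$. Passing to the indices of the sets that contain these elements gives $\{k,i,i'\}=\{l,i',i\}$ as multisets. Hence $k=l$.

Comparing residues modulo 20 shows that two different entries are equal only in the following cases. In each, every demand is shown in the same round as an offer.

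- The first demands of row $j<h$ meet the step offers of row $j+1$. For the $i$-th tokens, take $\delta=g(u^j_i)-g(u^{j+1}_i)$.
- The first demands of row $h$ meet the early offers of its helpers.
- The first demand of the main token meets the early offer of its helper.
- The last demands of the main token meet the anchor offers of row 0.

These cases cover all demands. Thus all selections are admissible, and the main token passes its last letter. ◇

The two claims prove the lemma. ∎

With two options, Builder can take part in the computation. We describe his task by a *marking game*. Spoiler marks natural numbers in increasing order, with gaps of at least 2, and Builder colours each mark with 0 or 1 as soon as it is made. A *pattern* is a sequence $(p_1,\gamma_1),\dots,(p_q,\gamma_q)$ with $0=p_1<\dots<p_q$ and $\gamma_j\subseteq\{0,1\}$. It *occurs at $\tau$* if each $\tau+p_j$ is marked and has a colour in $\gamma_j$.

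A *frame* of length $\Lambda$ is a subset of $\{0,\dots,\Lambda\}$ that contains $0$ and $\Lambda$ and has only gaps 2 and 3. Given frames $F_1,\dots,F_k$, a play is *regular* if its set of marks has the form $F_{e_1}\cup(\Lambda+F_{e_2})\cup(2\Lambda+F_{e_3})\cup\cdots$.

**Lemma 12.** *From an ALC TBox $\mathcal T$, one can compute in logarithmic space a nonempty list of frames of a common length $\Lambda$ and a nonempty list of patterns, with a common number $q$ of points and $p_q=2\Lambda$, such that the following hold.*

1. *If $\mathcal T$ is satisfiable, Builder has a strategy under which no pattern occurs.*
2. *If, for some $\tau_0$, Builder has a strategy for regular plays under which no pattern occurs at a multiple $\tau\ge\tau_0$ of $\Lambda$, then $\mathcal T$ is satisfiable.*

*Proof.* By passing to negation normal form and naming subconcepts, we may assume that $\mathcal T$ has concept names $A_1,\dots,A_n$ and three kinds of axioms: non-tautological propositional clauses required of every element, axioms $A_i\sqsubseteq\forall r.A_j$, and *existential* axioms $A_i\sqsubseteq\exists r.A_j$. Number the existential axioms $1,\dots,k$. We ensure $k\ge1$ by adding one with fresh symbols.

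Put $K=2k+n$ and $\Lambda=2K+6$. For $1\le e\le k$, the frame $F_e$ has the gap sequence

$$3,\ \underbrace{2,\dots,2}_{e},\ 3,\ \underbrace{2,\dots,2}_{K-e}.$$

For $1\le i\le n$, *bit $i$* of a coloured frame is the colour of the $i$-th point after the right end of its second gap 3. For all $e,e'$, we take the following patterns on the $q=2K+5$ points of $F_e\cup(\Lambda+F_{e'})$. Here axiom $e'$ is $A_i\sqsubseteq\exists r.A_j$, and colours that are not mentioned are unrestricted.

- (a) For each clause: the bits of the first frame falsify it.
- (b) Bit $i$ of the first frame is 1, and bit $j$ of the second is 0.
- (c) For each axiom $A_{i'}\sqsubseteq\forall r.A_{j'}$ with the same role $r$: bits $i$ and $i'$ of the first frame are 1, and bit $j'$ of the second is 0.

For (1), Builder keeps a current element $x$ of a model, initially arbitrary. Suppose that the gaps so far end with a 3, then $e$ gaps 2 with $1\le e\le k$, then a 3. If axiom $e$ is $A_i\sqsubseteq\exists r.A_j$ and $x$ satisfies $A_i$, he replaces $x$ by an $r$-successor satisfying $A_j$. He changes $x$ at no other time. If the gaps end with a 3 followed by $i$ gaps 2, where $1\le i\le n$, he colours the new mark with the truth value of $A_i$ at $x$. All other marks get colour 0.

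Suppose that all points of a translate of $F_e\cup(\Lambda+F_{e'})$ are marked. No further mark lies between them, because their gaps are at most 3. The bits of the first frame thus describe an element $x$. The first gap 3 of the second frame causes no change, since $K-e>k$. Its second gap 3 triggers the rule for $e'$. Consequently, none of (a)–(c) holds.

For (2), take as domain all sequences $\sigma=e_1\cdots e_h$ with $h\ge1$ and $(h-1)\Lambda\ge\tau_0$. Let $\sigma$ satisfy $A_i$ iff bit $i$ of the last frame is 1 when Spoiler plays these frames against the strategy. If axiom $e'$ is $A_i\sqsubseteq\exists r.A_j$ and $\sigma$ satisfies $A_i$, make $\sigma e'$ an $r$-successor of $\sigma$. The absence of (a), (b) and (c) gives the clauses, the existential axioms and the universal axioms, respectively. ∎

**Lemma 13.** *From an ALC TBox $\mathcal T$, one can compute in logarithmic space two $\bot$-chains $C_0,C_1$ such that the following are equivalent:*

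- *(i) $\mathcal T$ is satisfiable;*
- *(ii) $\top\sqsubseteq C_0\oplus C_1$ is satisfiable;*
- *(iii) $\top\sqsubseteq C_0\sqcup C_1$ is satisfiable.*

*Proof.* Take $\Lambda$ and $q$ from Lemma 12, and let $(p_{v,j},\gamma_{v,j})_{1\le j\le q}$ be the $v$-th pattern, for $1\le v\le m$. Birth times will play the part of marks, and Builder's choice between $C_0$ and $C_1$ that of colours. The $j$-th demand of the winning token will ask for the $j$-th point of some pattern, and guards will force all these points to come from the same pattern. Put

$$Z=5\Lambda(m+1),\qquad M=2qZ,\qquad \alpha=5M(2M+1),\qquad z_{v,j}=5\Lambda v+p_{v,j}.$$

Then $0<z_{v,j}<Z$, and

$$|z_{v,j}-z_{v',j'}|\le2\Lambda\ \text{ if }v=v',\qquad 3\Lambda\le|z_{v,j}-z_{v',j'}|<Z\ \text{ if }v\ne v'.\tag{3}$$

The set of forbidden distances is now

$$\Phi=\{\varphi\mid 2\Lambda<\varphi\le M\ \text{ or }\ M+Z\le\varphi\le2M\}.$$

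For $b\in\{0,1\}$, let $C_b=w_b\bot$, where $w_b$ has length $\alpha+2M+1$ and the following letters other than $\mathtt n$.

| Letter | Positions | Name |
|---|---|---|
| $\mathtt f$ | $0$ and $1$ | birth |
| $\mathtt f$ | $5M(b+1)$ | signature |
| $\mathtt f$ | $5M\varphi$ and $5M\varphi+\varphi$ for $\varphi\in\Phi$ | guards |
| $\mathtt o$ | $\alpha+2Zj-z_{v,j}$ for all $v,j$ with $b\in\gamma_{v,j}$ | offer $(v,j)$ |
| $\mathtt d$ | $\alpha+M+2Zj$ for $1\le j\le q$ | demand $j$ |

All letters $\mathtt f$ precede position $\alpha$. The offers lie strictly between $\alpha$ and $\alpha+M$. By (3), the positions assigned to different pairs $(v,j)$ are more than $2\Lambda$ apart. Both words can be computed in logarithmic space. As before, the guards ensure the following.

> (∗∗) If two tokens carrying chains from $\{C_0,C_1\}$ both pass all positions below $\alpha$, then their distance is not in $\Phi$.

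The implication (ii) ⇒ (iii) is immediate. We prove the other two.

**Claim 1.** *(i) implies (ii).*

*Proof of Claim.* We apply Lemma 1 to the options $\{C_b,\overline{C_{1-b}}\}$ for $b\in\{0,1\}$. Call a token *proper* if it carries $C_0$ or $C_1$, and *dual* otherwise. Regard $t$ as marked if the proper token born at $t$ passes rounds $t$ and $t+1$. Its colour is $b$ if that token carries $C_b$. Because of the two birth letters, no two consecutive numbers are marked.

In round $t$, Builder knows all marks up to $t-2$. He chooses the option for the colour that the strategy of Lemma 12(1) would give to $t$ if $t$ were the next mark. If $t$ does become marked, then $t-1$ is unmarked. So the marks are coloured according to that strategy, and no pattern occurs.

Suppose that Spoiler nevertheless wins, with a token born at $s$ and carrying $C_b$. We first show that this token is not served by a dual token. A dual token shows $\mathtt o$ only at the positions of demands, so its birth time $s'$ would satisfy $|s-s'|<M$. Let it carry $\overline{C_c}$. Both tokens pass round $s+5M(b+1)$, in which the winning token shows its signature $\mathtt f$ and the dual token has age $a=5M(b+1)+s-s'$.

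We have $4M<a<11M$. In this range, the only letter of $w_c$ other than $\mathtt n$ is its signature. Position $a$ can be that signature only if $c=b$ and $s'=s$, but $s'=s$ implies $c=1-b$. Thus $w_c$ has $\mathtt n$ at position $a$, and the dual token shows $\mathtt f$ too. This contradicts admissibility.

Hence demand $j$ is served by some offer $(v,j')$ of a proper token. That token is younger than the winning token by

$$M+2Z(j-j')+z_{v,j'}.$$

For $j<j'$ this number lies in $(2Z,M)$, and for $j>j'$ it lies in $(M+Z,2M)$. Both cases contradict (∗∗), so $j'=j$.

For each $j$, there is therefore an index $v_j$ such that the server of demand $j$ is born at $s+M+z_{v_j,j}$. This time is marked and has a colour in $\gamma_{v_j,j}$. By (3) and (∗∗), applied to the servers, all $v_j$ are equal to a single $v$. So pattern $v$ occurs at $s+M+5\Lambda v$, a contradiction. ◇

**Claim 2.** *(iii) implies (i).*

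*Proof of Claim.* By Lemma 1, Builder has a winning strategy for the options $\{C_0\}$ and $\{C_1\}$. Given the marks of a regular play, let Spoiler select in each round exactly those tokens that were born at marks and have age less than $5M$. These selections are admissible because the gaps are at least 2. Colour the mark $t$ with $b$ if Builder chooses $C_b$ in round $t$. This colour depends only on the earlier marks, so we obtain a strategy for regular plays of the marking game.

By Lemma 12(2), it suffices to show that no pattern occurs at a multiple $\tau\ge M+Z$ of $\Lambda$. Suppose that pattern $v$ does. The number $s=\tau-M-5\Lambda v$ is a nonnegative multiple of $\Lambda$, so it is marked. Let $a_0$ be the token born at $s$. For $1\le j\le q$, let $a_j$ be the token born at $\tau+p_{v,j}=s+M+z_{v,j}$.

After Builder's move in round $\tau+2\Lambda$, all these tokens are on the board, since their ages are below $2M$. From this point on, Spoiler changes his play. He keeps $a_0$ to the end, keeps each $a_j$ with $j\ge1$ until it has passed offer $(v,j)$, and discards all other tokens. The word of $a_j$ contains this offer because its colour is in $\gamma_{v,j}$.

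We check admissibility. The distances among $a_1,\dots,a_q$ lie in $[2,2\Lambda]$, and their distances from $a_0$ lie in $(M,M+Z)$. So all distances are at least 2, less than $2M$, and outside $\Phi$.

The positions of all letters other than $\mathtt n$ lie in the intervals $[5M\varphi,5M\varphi+2M]$ with $0\le\varphi\le2M+1$, and these intervals are $3M$ apart. Two of our tokens that show such letters in the same round must therefore have ages in the same interval. This is impossible for the birth letters, the signatures and the guards, where it would require distance at most 1, distance 0, or a distance in $\Phi$, respectively.

It remains to consider the last interval, $[\alpha,\alpha+2M]$. The offers of $a_0$ are shown before round $s+\alpha+M$, and the other tokens enter the interval after that round. No two of $a_1,\dots,a_q$ offer simultaneously, because different offer positions are more than $2\Lambda$ apart. Only $a_0$ reaches the demands. It shows demand $j$ in round

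$$s+\alpha+M+2Zj=(s+M+z_{v,j})+(\alpha+2Zj-z_{v,j}),$$

in which $a_j$ shows offer $(v,j)$. Thus all selections are admissible and $a_0$ passes its last letter. This contradicts the choice of Builder's strategy. ◇

The three statements are therefore equivalent. ∎

## 5 Conclusion

Corollaries 4–6 determine how the conjunction and the implication hidden in a TBox contribute to the complexity of satisfiability, for both quantifiers and at least two roles. The table lists the results next to the known classification. All entries other than "trivial" are completeness results.

| $[B]$ | TSAT [10, 11] | TSAT₁ | GSAT | GSAT₁ |
|---|---|---|---|---|
| contained in $\mathsf R_1$ | trivial | trivial | trivial | trivial |
| $\mathsf I_0,\mathsf E_0$ | trivial | trivial | PSPACE | PSPACE |
| other clones contained in $\mathsf R_0$ | trivial | trivial | EXPTIME | EXPTIME |
| $\mathsf N_2$ | EXPTIME | trivial | PSPACE | trivial |
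| $\mathsf L_3,\mathsf D$ | EXPTIME | trivial | EXPTIME | trivial |
| $\mathsf I,\mathsf E,\mathsf N$ | EXPTIME | EXPTIME | PSPACE | PSPACE |
| all others | EXPTIME | EXPTIME | EXPTIME | EXPTIME |

Two questions remain for future work. The first is to classify the single-axiom problems when a concept or an ABox is part of the input. Our lower bounds carry over, but the trivial cases for $\mathsf R_0$ and $\mathsf D$ need not. The second is subsumption with respect to one axiom when even the constants are absent. There, a contradiction requires two strings of quantifiers to end at the same element, and our reductions do not apply as they stand.

## References

1. N. Bezhanishvili, B. ten Cate, A. Ganguly, and A. Meier. Modal fragments. arXiv:2603.05055, 2026.
2. E. Böhler, N. Creignou, S. Reith, and H. Vollmer. Playing with Boolean blocks, part I: Post's lattice with applications to complexity theory. *SIGACT News*, 34(4):38–52, 2003.
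3. R. C. Bose and S. Chowla. Theorems in the additive theory of numbers. *Commentarii Mathematici Helvetici*, 37:141–147, 1962/63.
4. A. V. Chagrov and M. N. Rybakov. How many variables does one need to prove PSPACE-hardness of modal logics? In *Advances in Modal Logic*, volume 4, pages 71–82, 2003.
5. F. M. Donini, M. Lenzerini, D. Nardi, B. Hollunder, W. Nutt, and A. Marchetti-Spaccamela. The complexity of existential quantification in concept languages. *Artificial Intelligence*, 53(2–3):309–327, 1992.
6. E. Hemaspaandra. The complexity of poor man's logic. *Journal of Logic and Computation*, 11(4):609–622, 2001.
7. E. Hemaspaandra, H. Schnoor, and I. Schnoor. Generalized modal satisfiability. *Journal of Computer and System Sciences*, 76(7):561–578, 2010.
8. D. Makinson. Some embedding theorems for modal logic. *Notre Dame Journal of Formal Logic*, 12(2):252–254, 1971.
9. A. Meier. Generalized complexity of ALC subsumption. arXiv:1205.0722, 2012.
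10. A. Meier and T. Schneider. The complexity of satisfiability for sub-Boolean fragments of ALC. In *Proc. DL*, 2010. arXiv:1001.4255.
11. A. Meier and T. Schneider. Generalized satisfiability for the description logic ALC. *Theoretical Computer Science*, 505:55–73, 2013. arXiv:1103.0853.
12. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Annals of Mathematics Studies 5, 1941.
13. K. Schild. A correspondence theory for terminological logics: Preliminary report. In *Proc. IJCAI*, pages 466–471, 1991.
14. M. Schmidt-Schauß and G. Smolka. Attributive concept descriptions with complements. *Artificial Intelligence*, 48(1):1–26, 1991.
15. E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.
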